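# Self-Healing Distributed Learning at a Finite Data Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex learning over an undirected network whose links carry a fixed number of bits per round, and whose messages and memories suffer transient faults. Let $T_\ell$ be the number of rounds needed, after the last fault, to regain and keep accuracy $2^{-\ell}$. We prove that a deterministic algorithm can attain a nondecreasing profile $T_\ell$ for all large $\ell$ *if and only if* $\sum_\ell 1/T_\ell<\infty$. Linear convergence is therefore impossible at every finite data rate. We also prove that two random bits per message restore linear convergence, at the optimal rate known for real-valued messages without faults. Both positive results use a compressed ADMM whose edge variables certify the accuracy of the model.

## I. Introduction

A network that learns for a long time will eventually see a corrupted packet, a damaged register, or a change of data. An algorithm is *self-healing* if it returns to the optimum after such events without outside intervention. Its recovery time should not depend on how long it has been running. This paper determines how fast recovery can be when messages have bounded length.

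*Self-healing* is well understood for real-valued messages. The edge-based ADMM of [2] converges from every initial state, and the first-order methods of [3] recover linearly from arbitrary perturbations. When quantization is treated as an additive error, ADMM remains robust, but it is only guaranteed to reach a neighborhood of the solution [4].

*Exact convergence under compression* is obtained by error feedback: neighbors keep identical copies of a variable and exchange compressed corrections [5]–[8]. Ren, Bastianello, Johansson and Parisini [1] apply this mechanism to the edge variables of ADMM and combine it with local training. In these schemes the copies agree by induction from a common initialization, and one undetected error breaks the induction. The ADMM of [9] repairs its copies by periodic exact retransmission, which a finite data rate does not allow.

These results leave open whether one algorithm can be self-healing, use finitely many bits per round, and converge linearly to the exact solution. To our knowledge, no earlier work gives such an algorithm or rules it out. Our contributions are as follows.

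- We prove that every deterministic algorithm with bounded messages satisfies $\sum_\ell 1/T_\ell<\infty$. This holds even with perfect clocks and memories, when only messages are corrupted. Linear convergence after a fault requires a worst-case delay proportional to the age of the system.
- We design a deterministic algorithm that attains every summable profile for large $\ell$, from arbitrary states and without a common round number. It builds on the shared compressed edge variables of [1], which we use as a locally checkable certificate.
- We give a randomized version that recovers in $O(\sqrt{\kappa\chi}\,\ell)$ rounds, up to a logarithmic shift of $\ell$. Here $\kappa$ and $\chi$ are the condition numbers of the costs and of the network.

Several of our tools have precedents. Local checking followed by a global reset is a standard method of self-stabilization [10], and randomization is known to make such checks cheaper [11]. Those works concern finite certificates, whereas here infinitely many precision levels of a moving certificate share one link. Our lower bound combines the splicing of executions [12] with the entropy argument of priority encoding transmission [13]. The deterministic checks follow a pinwheel schedule [14], and the randomized checks are inspired by random convolutional anytime codes [15].

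## II. Algorithm Design and Analysis

### A. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a network of $N\ge2$ agents. Agent $i$ has neighbors $\mathcal N_i$, degree $d_i$, and a private cost $f_i:\mathbb R^n\to\mathbb R$. The agents seek
$$x^*=\arg\min_x\sum_{i=1}^N f_i(x).$$

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and its minimizer lies in $[-1,1]^n$.

**Assumption 2.** The graph $\mathcal G$ is fixed, undirected and connected.

The box in Assumption 1 fixes the scale. Without some such bound, finitely many bits cannot guarantee any accuracy.

Let $d_u$ be the largest degree, $D$ the diameter, and $\omega$ the size of a minimum edge cut. Let $\lambda_l$ be the smallest nonzero Laplacian eigenvalue. Set
$$M=\sum_i d_i,\qquad \kappa=L/\mu,\qquad \chi=2d_u/\lambda_l\ge1,\qquad \vartheta=\sqrt{\kappa\chi}.$$
The number $\chi$ is within a factor two of the condition number of the Laplacian.

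A *$b$-bit algorithm* runs in synchronous rounds $k=0,1,\dots$. In each round, every agent sends each neighbor a word in $\{0,1\}^b$, computed from its own cost and state, and then updates its state. "Time $k$" means the start of round $k$, and $x_{i,k}$ is the output of agent $i$ at that time.

Before an unknown time $k_0$, an adversary may alter messages, states and costs. From time $k_0$ on there are no faults, and $x^*$ refers to the costs then in force.

**Definition 1.** A nondecreasing sequence of positive integers $(T_\ell)_{\ell\ge1}$ is a *recovery profile* of an algorithm if, for all admissible costs, all $k_0$, all faults and all $\ell$,
$$\|x_{i,k}-x^*\|\le2^{-\ell}\qquad\text{for all } i\in\mathcal V,\ k\ge k_0+T_\ell. \tag{1}$$

Linear convergence corresponds to $T_\ell=O(\ell)$.

### B. Algorithm design

The basic iteration is the ADMM of [2], with its edge variables divided by the penalty $\rho$:
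$$\hat x_i(\mathbf Z)=\arg\min_x\psi_i(x),\qquad \psi_i(x)=f_i(x)+\frac\rho2\sum_{j\in\mathcal N_i}\|x-z_{ij}\|^2, \tag{2a}$$
$$(\mathcal T\mathbf Z)_{ji}=z_{ji}+\hat x_i(\mathbf Z)-\tfrac12(z_{ij}+z_{ji}). \tag{2b}$$
The following constants are part of the program and cannot be corrupted:
$$\rho=\mu\vartheta/d_u,\qquad H=\lceil80\vartheta\rceil,\qquad K=\lceil4H\sqrt{Mn}\rceil,\qquad \tau=\lceil\kappa\ln(12\kappa K)\rceil,$$
$$R=3\kappa^{3/2}N\sqrt n,\qquad W=4HR,\qquad G=2D+1,\qquad \Lambda=\lceil\log_2(2KW)\rceil.$$
For integers $c\ge0$, define the scale $\delta_c=R\,2^{-\lfloor c/H\rfloor}$.

*a) Compression and local training.* As in [1], both ends of an edge run the iteration on the same compressed variables. Agent $i$ stores copies $z^i_{ij},z^i_{ji}$ for each neighbor $j$, and defines $\psi_i$ with its own copies. It also stores an integer counter $c_i\ge-G$. It is *active* if $c_i\ge0$ and *paused* otherwise.

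An active agent updates a local iterate $v_i$ by $\tau$ gradient steps on $\psi_i$, with step size $1/(L+\rho d_i)$. With $\delta=\delta_{c_i}$, it then computes
$$r_{ji}=v_i-\tfrac12(z^i_{ij}+z^i_{ji}),\qquad q_{ji}=\operatorname{round}(Kr_{ji}/\delta). \tag{3}$$
It sends $q_{ji}$, receives $q_{ij}$, and sets
$$z^i_{ji}\leftarrow z^i_{ji}+\delta q_{ji}/K,\qquad z^i_{ij}\leftarrow z^i_{ij}+\delta q_{ij}/K. \tag{4}$$

*b) Local tests.* Iteration (2) needs no network-wide invariant, so a small residual $\mathcal T\mathbf Z-\mathbf Z$ proves near-optimality regardless of the past. Before sending, an active agent checks that, for all $j\in\mathcal N_i$,
$$\|\nabla\psi_i(v_i)\|\le\frac{(\mu+\rho d_i)\delta}{2K},\qquad \|r_{ji}\|_\infty\le2\delta,\qquad \|(z^i_{ij},z^i_{ji})\|_\infty\le W. \tag{5}$$
The only part of the certificate that it cannot check alone is that its copies agree with those of its neighbors.

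*c) Audits.* For an integer multiplier $w\ge0$, define the coordinatewise checksum
$$\Psi(w,z)=\lfloor 8wz/W\rfloor \bmod 256. \tag{6}$$
Active neighbors exchange the checksums of both edge variables, computed before update (4). The audit fails if the two checksums of the same variable differ. We use two rules for $w$.

*Deterministic audit.* Fix nondecreasing positive integers $t_\ell$ with $\sum_{\ell\ge1}1/t_\ell\le1$. Let $\pi_\ell$ be the least power of two with $\pi_\ell\ge t_\ell$. For $\ell=1,2,\dots$ in turn, take the least nonnegative integer not yet assigned, and assign its whole residue class modulo $\pi_\ell$ to level $\ell$. Earlier moduli divide $\pi_\ell$ and their classes have total density below one, so this class exists and is free. Every $c\ge0$ thus receives exactly one level $\ell(c)$.

Agent $i$ uses $w=2^{\ell(c_i)}$. It also sends the parity of $\operatorname{ord}_2(c_i+1)$, the exponent of $2$ in $c_i+1$. The audit also fails if the two parities differ.

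*Randomized audit.* Each end of an edge stores its own multiplier. In each round, both ends also send a fresh uniform element of $\{0,1,2,3\}$. After comparing checksums, both set $w\leftarrow4w+s$, where $s$ is the sum of the two elements modulo $4$.

*d) Restart and output.* A failed test or audit raises an alarm, which restarts the network. A tiny mismatch may be found long after the fault, and the resulting restart must not destroy the accuracy already regained. The output $x_i$ is therefore never reset. It is only projected onto a ball around $v_i$, and after a restart this ball always contains $x^*$.

---

**Algorithm 1** (one round at agent $i$, from an arbitrary state)

1. **If** $c_i<0$: set $v_i$, all copies and all stored multipliers to zero, and send $c_i$ to the neighbors.
2. **Else:**
   - *(local training)* Update $v_i$ and compute $r_{ji}$ for all $j\in\mathcal N_i$.
   - *(local tests)* If (5) holds, compute $q_{ji}$ by (3) and project $x_i$ onto $\{x:\|x-v_i\|\le2\delta_{c_i}\}$. Otherwise set all $q_{ji}=0$ and raise an alarm.
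   - *(communication)* Send $q_{ji}$ and the audit data to each $j\in\mathcal N_i$.
   - *(auxiliary update)* For each active neighbor, raise an alarm if the audit fails. Then apply (4) and update the stored multiplier, if any.
3. If agent $i$ raised an alarm, set $c_i\leftarrow-G$. Otherwise set
$$c_i\leftarrow1+\min\big(\{c_i\}\cup\{c_j: j\in\mathcal N_i,\ c_j<0\}\big).$$

---

The entries of $q_{ji}$ are integers in $[-2K,2K]$. Every connected graph satisfies $\lambda_l\ge4/(ND)$ [16] and $D\le2\lceil\sqrt\chi\log_2N\rceil$ [17]. Hence both versions of Algorithm 1 have
$$b=O\big(n\log(Nn\kappa)\big),\qquad \Lambda=O\big(\log(Nn\kappa)\big),\qquad G=O(\vartheta\Lambda).$$

### C. Convergence analysis

Assumptions 1 and 2 hold throughout, and the proofs are in the Appendix. The first result applies to all deterministic algorithms. It allows identifiers, knowledge of $\mathcal G$ and of $k$, correct initialization, and unlimited memory and computation.

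**Theorem 1.** *Let $\nu=\lceil\log_2(2N)\rceil$ and $\bar k\in\mathbb N\cup\{\infty\}$. Suppose that a deterministic $b$-bit algorithm satisfies (1), for a nondecreasing sequence $(T_\ell)$, whenever $k_0\le2\bar k$ and the faults affect only messages. Then*
$$\sum_{\ell\ge\nu+2:\ T_\ell\le\bar k}\frac1{T_\ell}\le\frac{4b\omega}{n}. \tag{7}$$
*In particular, let $C$ be a positive integer and let $g:\mathbb N\to\mathbb N$ be nondecreasing. If (1) holds for every $k_0$ with $C\ell+g(k_0)$ in place of $T_\ell$, then*
$$g(2k)\ge e^{-4Cb\omega/n}\,k-C(\nu+2)\qquad\text{for all }k. \tag{8}$$

The next result shows that summability is the only asymptotic obstruction, and that its cost is additive.

**Theorem 2.** *Algorithm 1 with the deterministic audit has the recovery profile*
$$T_\ell=3G+1+2H(\ell+\Lambda)+4t_{\ell+\Lambda}=O\big(\sqrt{\kappa\chi}\,(\ell+\Lambda)\big)+4t_{\ell+\Lambda}.$$

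**Corollary 1.** *Fix $\mathcal G,n,\mu,L$ and a nondecreasing sequence of positive integers $(T_\ell)$. The following are equivalent:*

1. *For some finite $b$, a deterministic $b$-bit algorithm has a recovery profile that is at most $T_\ell$ for all large $\ell$.*
2. *$\sum_\ell1/T_\ell<\infty$.*

Thus recovery in $O(\ell\log\ell)$ rounds is impossible, whereas $O(\ell\log^{1+\epsilon}\ell)$ is attainable for every $\epsilon>0$. Randomization removes the obstruction.

**Assumption 3.** The random elements drawn from round $k_0$ on are mutually independent, and independent of the costs and of the state at time $k_0$.

**Theorem 3.** *Let Assumption 3 hold and use the randomized audit. For all integers $\ell,J\ge1$ and every state at time $k_0$, property (1) holds with probability at least $1-2^{-J}$ for*
$$T_\ell=3G+1+(2H+1)(\ell+\Lambda)+J=O\big(\sqrt{\kappa\chi}\,(\ell+\Lambda)\big)+J.$$

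Theorem 3 also gives linear convergence in mean square. Let each agent report the projection of $x_i$ onto the ball of radius $\kappa\sqrt n$ about the origin, which contains $x^*$. With $J=2\ell$, the expected squared error is at most $(1+4\kappa^2n)4^{-\ell}$ from time $k_0+T_\ell$ on.

## III. Comparison

Table I compares proved guarantees. We report no simulations.

**Table I. Behavior after transient faults.**

| Algorithm | Messages | Guarantee |
|---|---|---|
| ADMM [2], SH-SVL [3] | real vectors | exact, linear |
| DOT-ADMM [4] | quantized, with bounded error | neighborhood of $x^*$ |
| Event-based ADMM [9] | real vectors, exact resets | linear to a neighborhood |
| Error feedback [1], [5]–[8] | compressed | analysis assumes matching copies |
| Any deterministic algorithm | any fixed $b$ | $\sum_\ell1/T_\ell<\infty$ is necessary |
| Algorithm 1, deterministic | $O(n\log(Nn\kappa))$ bits | every summable profile, for large $\ell$ |
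| Algorithm 1, randomized | $O(n\log(Nn\kappa))$ bits | exact, linear |

Optimal black-box gossip methods need $\Theta(\sqrt{\kappa\chi}\,\ell)$ rounds in the worst case, with real-valued messages and no faults [18]. Theorem 3 matches this rate.

The deterministic penalty appears only at high accuracy. For $t_\ell$ of order $\ell\log^2(\ell+1)$, Theorem 2 gives the same rate as long as $\log^2(\ell+\Lambda)=O(\sqrt{\kappa\chi})$.

## IV. Concluding Remarks

A finite data rate, self-healing and exact linear convergence cannot be combined deterministically. The attainable recovery profiles are, asymptotically, exactly those with summable reciprocals. With private randomness, all three properties hold together at the accelerated rate.

Our algorithms assume synchronous rounds, a fixed graph, known problem constants, and registers whose precision grows with time. We have not optimized the message length. Asynchronous operation, and repairs that avoid a global restart, remain open.

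## Appendix

Sections A–D prove the upper bounds, and Section E proves Theorem 1 and Corollary 1. Algorithm 1 does not use $k$, so in Sections A–D we take $k_0=0$ and an arbitrary initial state.

### A. Preliminary transformation

Stack the edge variables in $\mathbf Z\in\mathbb R^{Mn}$. Define
$$(\mathbf A\mathbf X)_{ij}=x_i,\qquad (\mathbf P\mathbf Z)_{ij}=z_{ji},\qquad \mathbf B=\tfrac12(\mathbf I-\mathbf P)\mathbf A.$$
Then $\|\mathbf A\|^2=d_u$. The matrix $\mathbf B^\top\mathbf B$ is half the Laplacian, so its smallest nonzero eigenvalue is $\sigma=\lambda_l/2$. The choice of $\rho$ gives
$$\rho d_u/\mu=L/(\sigma\rho)=\vartheta. \tag{9}$$
Let $F(\mathbf X)=\sum_if_i(x_i)$ and $\mathbf X^*=\mathbf 1\otimes x^*$. With $\hat{\mathbf X}$ the stack of the $\hat x_i(\mathbf Z)$, iteration (2) reads
$$\nabla F(\hat{\mathbf X})=\rho\mathbf A^\top(\mathbf Z-\mathbf A\hat{\mathbf X}),\qquad \mathcal T\mathbf Z=\tfrac12(\mathbf I-\mathbf P)\mathbf Z+\mathbf P\mathbf A\hat{\mathbf X}. \tag{10}$$
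The point $\hat x_i$ is a proximal map applied to the average of the $z_{ij}$. Therefore
$$\|\hat x_i(\mathbf Z)-\hat x_i(\mathbf Z')\|\le\max_j\|z_{ij}-z'_{ij}\|. \tag{11}$$

Write $d(\mathbf Z)$ for the distance from $\mathbf Z$ to the set of fixed points of $\mathcal T$. Linear convergence of decentralized ADMM is known [19]. We prove the quantitative form that we need, using a primal-dual cross term of the kind found in [20].

**Lemma 1.**

1. *At every fixed point, $\hat{\mathbf X}=\mathbf X^*$. Moreover $\|x^*\|\le\kappa\sqrt n$ and $d(\mathbf 0)\le R$.*
2. *The map $\mathcal T$ is nonexpansive, and $\|\mathcal T\mathbf Z-\mathbf Z\|\le d(\mathbf Z)$.*
3. *We have $d(\mathcal T^H\mathbf Z)\le\frac14d(\mathbf Z)$ and $d(\mathbf Z)\le\frac43H\|\mathcal T\mathbf Z-\mathbf Z\|$.*

*Proof.* (1) At a fixed point, $\frac12(\mathbf I+\mathbf P)\mathbf Z=\mathbf P\mathbf A\hat{\mathbf X}$. Hence $\mathbf A\hat{\mathbf X}$ is invariant under $\mathbf P$, so all $\hat x_i$ coincide. The vector $\mathbf Y=\mathbf Z-\mathbf A\hat{\mathbf X}$ satisfies $\mathbf P\mathbf Y=-\mathbf Y$. Summing the first equation of (10) over the agents gives $\sum_i\nabla f_i(\hat x_i)=0$. The fixed points are thus the vectors
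$$\mathbf A\mathbf X^*+\mathbf Y,\qquad \mathbf P\mathbf Y=-\mathbf Y,\qquad \rho\mathbf B^\top\mathbf Y=\nabla F(\mathbf X^*), \tag{12}$$
the converse inclusion following by substitution in (10).

Assumption 1 gives $\|\nabla f_i(0)\|\le L\sqrt n$. Hence $\|x^*\|\le\kappa\sqrt n$ and $\|\nabla f_i(x^*)\|\le2L\kappa\sqrt n$. The blocks of $\nabla F(\mathbf X^*)$ sum to zero, so (12) has a solution $\mathbf Y\in\operatorname{range}\mathbf B$. It satisfies
$$\|\mathbf Y\|\le\frac{\|\nabla F(\mathbf X^*)\|}{\rho\sqrt\sigma}\le2\kappa^{3/2}\sqrt{d_uNn}.$$
Together with $\|\mathbf A\mathbf X^*\|\le\kappa\sqrt{d_uNn}$, this gives $d(\mathbf 0)\le R$.

(2) For two arguments of $\mathcal T$, let $e,\xi,g,e^+$ be the differences of $\mathbf Z$, $\hat{\mathbf X}$, $\nabla F(\hat{\mathbf X})$ and $\mathcal T\mathbf Z$, respectively. By (10),
$$e^+=\tfrac12\big(e+\mathbf P(2\mathbf A\xi-e)\big),\qquad \|2\mathbf A\xi-e\|^2=\|e\|^2-\tfrac4\rho\langle\xi,g\rangle.$$
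The parallelogram law gives
$$\|e^+\|^2+\|e^+-e\|^2+\tfrac2\rho\langle\xi,g\rangle=\|e\|^2. \tag{13}$$
Both claims follow, since $\langle\xi,g\rangle\ge0$.

(3) Compare $\mathcal T^k\mathbf Z$ with the fixed point nearest to $\mathbf Z$. Call the differences $e_k,\xi_k,g_k$, and put $E=\|e_0\|$. By (13), $\|e_k\|$ is nonincreasing and $\sum_k\langle\xi_k,g_k\rangle\le\rho E^2/2$. Strong convexity, cocoercivity and (9) yield
$$\sum_kd_u\|\xi_k\|^2\le\frac{\vartheta E^2}2,\qquad \sum_k\frac{\|g_k\|^2}{\sigma\rho^2}\le\frac{\vartheta E^2}2. \tag{14}$$

Split $e_k$ into the orthogonal parts $S_k=\frac12(\mathbf I+\mathbf P)e_k$ and $Y_k=\frac12(\mathbf I-\mathbf P)e_k$. Then (10) gives
$$S_{k+1}=\tfrac12(\mathbf I+\mathbf P)\mathbf A\xi_k,\qquad Y_{k+1}=Y_k-\mathbf B\xi_k,$$
$$g_k/\rho=\mathbf B^\top Y_{k+1}-\mathbf A^\top(S_{k+1}-S_k). \tag{15}$$
In particular, $\sum_{k\ge1}\|S_k\|^2\le\vartheta E^2/2$.

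The vector $e_0$ is orthogonal to the direction space of (12), so $Y_0\in\operatorname{range}\mathbf B$. Let $\Pi$ be the orthogonal projection onto $(\ker\mathbf B)^\perp$. We can write $Y_k=\mathbf BU_k$, where
$$U_k=\Pi U_k,\qquad U_{k+1}=U_k-\Pi\xi_k,\qquad \|U_k\|\le\|Y_k\|/\sqrt\sigma.$$
Put $\gamma_k=\langle\mathbf AU_k,S_k\rangle$, so that $|\gamma_k|\le\sqrt\chi E^2/2$. Taking the inner product of (15) with $U_{k+1}$ gives
$$\|Y_{k+1}\|^2=\langle U_{k+1},g_k\rangle/\rho+\gamma_{k+1}-\gamma_k+\langle\mathbf A\Pi\xi_k,S_k\rangle.$$
By Young's inequality,
$$\|Y_{k+1}\|^2\le\frac{\|g_k\|^2}{\sigma\rho^2}+2(\gamma_{k+1}-\gamma_k)+d_u\|\xi_k\|^2+\|S_k\|^2.$$
Summing and using (14), we obtain
$$\sum_{k=1}^H\|Y_k\|^2\le\Big(\frac\vartheta2+2\sqrt\chi+\frac\vartheta2+1+\frac\vartheta2\Big)E^2\le\frac92\vartheta E^2.$$
Thus $H\|e_H\|^2\le\sum_{k=1}^H\|e_k\|^2\le5\vartheta E^2$, and so $\|e_H\|\le E/4$. Finally, by nonexpansiveness,
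$$d(\mathbf Z)\le\|\mathbf Z-\mathcal T^H\mathbf Z\|+\tfrac14d(\mathbf Z)\le H\|\mathcal T\mathbf Z-\mathbf Z\|+\tfrac14d(\mathbf Z).\qquad\blacksquare$$

### B. Key bounds

Update (4) changes each coordinate of a copy by at most $2\delta_{c_i}$. For every integer $p\ge0$,
$$\sum_{c\ge pH}2\delta_c=W2^{-p}. \tag{16}$$
Call a state *clean* if all counters, local iterates, copies and stored multipliers are zero. The outputs may be arbitrary.

**Lemma 2.** *From a clean state, no alarm is ever raised. In the round with counter $c$, every updated local iterate satisfies $\|v_i-x^*\|\le2\delta_c$. Consequently $\|x_i-x^*\|$ does not increase in that round, and is at most $4\delta_c$ after it.*

*Proof.* Suppose that no alarm was raised before the round with counter $c$. Then all counters agree, and so do the copies and multipliers at the two ends of each edge. All audits in this round therefore pass. It remains to verify (5).

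Let $\mathbf Z_c$ be the common value of the copies. For $c'<c$, local training and rounding each contribute at most $\delta_{c'}/(2K)$ to each coordinate of $\mathbf Z_{c'+1}-\mathcal T\mathbf Z_{c'}$. Hence
$$\|\mathbf Z_{c'+1}-\mathcal T\mathbf Z_{c'}\|\le\sqrt{Mn}\,\delta_{c'}/K\le\delta_{c'}/(4H).$$
Since $\mathcal T$ is nonexpansive, the $H$ rounds that use one scale $\delta$ accumulate an error of at most $\delta/4$. By Lemma 1, $d(\mathbf Z_0)\le\delta_0$, and $d(\mathbf Z_{jH})\le\delta_{jH}$ implies $d(\mathbf Z_{(j+1)H})\le\delta_{jH}/2$ whenever $(j+1)H\le c$. It follows that $d(\mathbf Z_c)\le\frac54\delta_c$. By (11), $\|\hat x_i(\mathbf Z_c)-x^*\|\le\frac54\delta_c$.

The previous $v_i$ is within $4\delta_c$ of $x^*$. This holds by induction if $c\ge1$, and because $\|x^*\|\le R$ if $c=0$. Each gradient step contracts the distance to $\hat x_i(\mathbf Z_c)$ by a factor at most $1-1/\kappa$. After local training, this distance is at most
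$$6\delta_ce^{-\tau/\kappa}\le\delta_c/(2\kappa K).$$
Since $L+\rho d_i\le\kappa(\mu+\rho d_i)$, the first test in (5) passes, and $\|v_i-x^*\|\le2\delta_c$. The second test passes by Lemma 1(2), and the third by (16) with $p=0$.

The ball used in the projection therefore contains $x^*$, which proves the claims on $x_i$. $\blacksquare$

Let $k_a$ be the first round in which an alarm is raised, with $k_a=\infty$ if there is none.

**Lemma 3.**

1. *At times $k\le k_a$, all counters are at least $k-G$.*
2. *If $k_a<\infty$, the state is clean at a time $k_r$ with $k_a<k_r\le k_a+2G$.*
3. *If $G\le k_a<\infty$, the rounds of each agent in $[G,k_r)$ consist of active rounds with consecutive counter values, followed by paused rounds.*

*Proof.* (1) In a round without alarms, the smallest counter increases by one.

(2) Fix an agent that raises an alarm in round $k_a$. For $0\le s\le2D$, every agent within distance $s$ of it has counter at most $s-G<0$ at time $k_a+1+s$. This follows from step 3 by induction on $s$.

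Hence all agents are paused at times $k_a+1+D,\dots,k_a+1+2D$. In the $D$ rounds between these times, every counter is replaced by one plus the minimum over its closed neighborhood. So at time $k_a+G$ all counters are equal and negative. They then increase together and reach zero within $G$ rounds, with all registers other than the outputs cleared.

(3) By part (1), no counter is negative at times in $[G,k_a]$. By induction, every negative counter at time $k_a+1+s$ is then at most $s-G$, for $0\le s\le D$. Since $s-G\le-2$, during these rounds a paused agent stays paused, and an active agent either increments its counter or becomes paused. From time $k_a+1+D$ until $k_r$, all agents are paused. $\blacksquare$

Set $k_r=\infty$ if $k_a=\infty$. Fix an integer $p\ge1$, and put
$$k_1=G+pH,\qquad \eta=W2^{-p}.$$
Let $\Delta$ be the largest difference, at time $k_1$, between corresponding coordinates of the two copies of an edge variable.

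Suppose $k_a>k_1$. Then all counters are at least $pH$ at time $k_1$. By Lemma 3 and (16), we have the following drift bound.

**(D)** At the start of each of its active rounds in $[k_1,k_r)$, an agent has scale $\delta\le\eta/(4H)$, and each coordinate of its copies is within $\eta$ of its value at time $k_1$.

This bound does not require the counters of different agents to agree.

**Lemma 4.** *Suppose $k_a>k_1$ and $\Delta>4\eta$. Then the deterministic audit gives $k_a\le k_1+4t_p$. For the randomized audit and every $J\ge1$,*
$$\Pr\big[\Delta>4\eta\ \text{ and }\ k_a>k_1+p+J\big]\le2^{-J}.$$

*Proof.* Choose an edge $\{i,j\}$ and a coordinate attaining $\Delta$. Let $y_m,y'_m$ be its two copies at time $k_1+m$, divided by $32W$. Put $u_m=y_m-y'_m$ and $u=|u_0|$.

The third test in (5) passed in round $k_1$, so $\Delta\le2W$. Together with (D), this gives
$$2^{-p-3}<u\le\tfrac1{16},\qquad \tfrac12u\le|u_m|\le\tfrac32u\quad\text{for }k_1+m\le k_a. \tag{17}$$
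By (6), if the two ends use multipliers $w,w'$ and the audit passes, then
$$\operatorname{dist}(wy_m-w'y'_m,\mathbb Z)<\tfrac1{256}. \tag{18}$$

*Deterministic audit.* Suppose $k_a>k_1+4t_p$. Choose $\ell\ge1$ with $2^\ell u\in(\frac1{16},\frac18]$. Then $\ell<p$, so $2\pi_\ell<4t_p$. The difference $c_i-c_j$ is constant at times in $[k_1,k_a]$.

If $\pi_\ell$ divides $c_i-c_j$, then within $\pi_\ell$ rounds both ends use the multiplier $2^\ell$ in the same round. There $|2^\ell u_m|\in[\frac1{32},\frac3{16}]$, which contradicts (18).

Otherwise $a=\operatorname{ord}_2(c_i-c_j)$ satisfies $2^{a+2}\le2\pi_\ell$. Among any $2^{a+2}$ consecutive rounds, one has $\operatorname{ord}_2(c_i+1)=a+1$. In that round $\operatorname{ord}_2(c_j+1)=a$, so the parities differ. This is again a contradiction.

*Randomized audit.* Condition on the history up to time $k_1$. We may assume that $\Delta>4\eta$ and that no alarm occurs up to and including round $k_1$, since these events are determined by that history. Until the first alarm, the random elements affect only the multipliers. So $y_m,y'_m$ follow deterministic sequences as long as no alarm has occurred.

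Let $s_0,s_1,\dots$ be the digits generated on the edge from round $k_1$ on. They are independent and uniform on $\{0,1,2,3\}$. If $w_0,w'_0$ are the multipliers at time $k_1$, the quantity tested in (18) is
$$\theta_m=4^m(w_0y_m-w'_0y'_m)+u_m\sum_{a=0}^{m-1}4^{m-1-a}s_a.$$
Choose $h\ge0$ with $4^{h+1}u\in(\frac1{16},\frac14]$. By (17), $h\le p$.

Fix $a\in\{0,\dots,J-1\}$ and the digits $s_0,\dots,s_{a-1}$, and take $m=h+1+a$. Then
$$\theta_m=\text{const}+4^hu_m(s_a+\zeta),$$
where $\zeta\in[0,1)$ depends on the later digits. By (17), the possible values of $\theta_m$ lie in an interval of length at most $3/8$, and $4^h|u_m|>1/128$.

Any two values satisfying (18) are therefore close to the same integer, and they differ by less than $1/128$. The corresponding values of $s_a+\zeta$ differ by less than one. Hence at most two of the four values of $s_a$ have a continuation that passes this audit.

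Applying this for $a=0,\dots,J-1$, at most $2^J$ of the $4^J$ words $(s_0,\dots,s_{J-1})$ are compatible with $k_a>k_1+h+J$. $\blacksquare$

### C. Deviation of $x_{i,k}$ from the optimal solution $x^*$

**Lemma 5.** *If $k_a>k_1$ and $\Delta\le4\eta$, then $\|x_{i,k}-x^*\|\le2K\eta$ for all $i$ and all $k>k_1$, whether or not a restart occurs later.*

*Proof.* Form $\mathbf Z$ from the copies $z_{ij}=z^i_{ij}$ at time $k_1$. Then $\hat x_i(\mathbf Z)$ minimizes the function $\psi_i$ used by agent $i$ in round $k_1$. By (2b) and (3),
$$(\mathcal T\mathbf Z-\mathbf Z)_{ji}=r_{ji}+\big(\hat x_i(\mathbf Z)-v_i\big)+\tfrac12\big(z^i_{ji}-z^j_{ji}\big).$$
The tests (5) passed in round $k_1$. Each coordinate of this vector is therefore at most $2\delta+\delta/(2K)+2\eta\le3\eta$ in absolute value, where $\delta=\delta_{c_i}$. By Lemma 1 and (11),
$$\|\hat x_i(\mathbf Z)-x^*\|\le d(\mathbf Z)\le4H\sqrt{Mn}\,\eta\le K\eta.$$

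Consider any round in $[k_1,k_r)$ in which agent $i$ projects its output. Round $k_1$ is one such round. By (D) and (11), the current minimizer of $\psi_i$ is within $\sqrt n\,\eta$ of $\hat x_i(\mathbf Z)$. By (5), the new output is within $2\delta+\delta/(2K)\le\eta$ of that minimizer. Its error is thus at most
$$(K+\sqrt n+1)\eta\le2K\eta.$$
In the other rounds before $k_r$, the output is unchanged. From time $k_r$ on, its error does not increase, by Lemma 2. $\blacksquare$

### D. Proof of Theorems 2 and 3

Take $p=\ell+\Lambda$, so that $2K\eta\le2^{-\ell}$. Put $Q=4t_p$ for the deterministic audit, and $Q=p+J$ for the randomized audit. There are three cases.

- If $k_a\le k_1+Q$, Lemma 3 gives a clean state by time $k_1+Q+2G$. By Lemma 2, all errors are at most $4R2^{-p}\le2^{-\ell}$ at every time $k\ge3G+1+2pH+Q$.
- If $k_a>k_1+Q$ and $\Delta\le4\eta$, Lemma 5 gives error at most $2^{-\ell}$ at every time $k>k_1$.
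- The case $k_a>k_1+Q$ and $\Delta>4\eta$ is covered by Lemma 4. It cannot occur for the deterministic audit, and it has probability at most $2^{-J}$ for the randomized audit.

Substituting $p$ and $Q$ gives both theorems. $\blacksquare$

### E. Proof of Theorem 1 and Corollary 1

*Instances.* Fix a cut $(\mathcal S,\mathcal S^c)$ with $\omega$ edges. For $\alpha,\beta\in[0,1]^n$, give the agents in $\mathcal S$ the cost $\frac\mu2\|x-\alpha\|^2$, and the other agents the cost $\frac\mu2\|x-\beta\|^2$. The optimum is
$$x^*(\alpha,\beta)=\big(|\mathcal S|\alpha+|\mathcal S^c|\beta\big)/N.$$
For an interval $I$ of rounds, let $\mathcal M_I(\alpha,\beta)$ list the words that cross the cut during $I$ in the fault-free run. It consists of $2b\omega|I|$ bits.

*Every window identifies the instance.* Let $I=[k_0,k_0+|I|)$, with $k_0\le2\bar k$ and $|I|\ge T_\ell$. We claim that
$$\mathcal M_I(\alpha,\beta)=\mathcal M_I(\alpha',\beta')\quad\Longrightarrow\quad\|\alpha-\alpha'\|,\ \|\beta-\beta'\|\le2N2^{-\ell}. \tag{19}$$

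Run the algorithm on the instance $(\alpha,\beta')$. Before time $k_0$, replace the words entering $\mathcal S$ by those of the run $(\alpha,\beta)$. Replace the words entering $\mathcal S^c$ by those of the run $(\alpha',\beta')$. At time $k_0$, each side is then in the state that it has in its reference run.

The two reference runs send the same words across the cut during $I$. By induction, each side continues to follow its reference run throughout $I$, with no further faults.

At time $k_0+|I|$, an agent in $\mathcal S$ is therefore within $2^{-\ell}$ of both $x^*(\alpha,\beta)$ and $x^*(\alpha,\beta')$. This bounds $\|\beta-\beta'\|$ as claimed. An agent in $\mathcal S^c$ bounds $\|\alpha-\alpha'\|$ in the same way.

*Different window lengths use separate capacity.* If the sum in (7) is empty, there is nothing to prove. Otherwise fix any $J\ge1$ with $T_{2J+\nu}\le\bar k$. Draw
$$(\alpha,\beta)=\sum_{m=1}^J4^{-m}\Theta_m,$$
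where the $\Theta_m$ are independent and uniform on $\{0,2\}^{2n}$.

If two such vectors differ in $(\Theta_1,\dots,\Theta_m)$, they differ by more than $4^{-m}$ in some coordinate. Let $\varpi_m$ be the least power of two with $\varpi_m\ge T_{2m+\nu}$. Then $\varpi_m$ divides $\varpi_{m+1}$, and $\varpi_J\le2\bar k$.

Let $\mathcal I_m$ be the partition of $[0,\varpi_J)$ into intervals of length $\varpi_m$. Since $2N2^{-(2m+\nu)}\le4^{-m}$, implication (19) shows that $\mathcal M_I$ determines $\Theta_m$ for every $I\in\mathcal I_m$.

With $\mathsf H$ denoting entropy in bits, define
$$h_m=\frac1{\varpi_J}\sum_{I\in\mathcal I_m}\mathsf H(\mathcal M_I\mid\Theta_1,\dots,\Theta_{m-1}),\qquad h_{J+1}=0.$$
For $I\in\mathcal I_m$, the chain rule gives
$$\mathsf H(\mathcal M_I\mid\Theta_1,\dots,\Theta_{m-1})=2n+\mathsf H(\mathcal M_I\mid\Theta_1,\dots,\Theta_m).$$
For $m<J$, the partition $\mathcal I_m$ refines $\mathcal I_{m+1}$, so subadditivity of entropy yields
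$$h_m\ge2n/\varpi_m+h_{m+1}.$$
For $m=J$ the same inequality holds because entropy is nonnegative. Since $h_1\le2b\omega$, summing gives
$$\sum_{m=1}^J\frac1{T_{2m+\nu}}\le\sum_{m=1}^J\frac2{\varpi_m}\le\frac{2b\omega}n.$$

Each index $\ell$ in (7) equals $2m+\nu$ or $2m+\nu+1$ for some $m\ge1$ with $T_{2m+\nu}\le T_\ell\le\bar k$. Taking the supremum over admissible $J$ proves (7).

*Proof of (8).* For $k\ge1$, apply (7) with $\bar k=k$ and $T_\ell=C\ell+g(2k)$. Comparison with an integral gives
$$\frac1C\ln\frac{k}{C(\nu+2)+g(2k)}\le\frac{4b\omega}n.$$
This also holds when the sum in (7) is empty, because the logarithm is then negative. Rearranging gives (8). $\blacksquare$

*Proof of Corollary 1.* Necessity follows from (7) with $\bar k=\infty$.

For sufficiency, note that monotonicity and summability imply $\ell/T_\ell\to0$. Set
$$t_p=\max\{\bar t,\lceil T_{p-\Lambda}/8\rceil\},$$
where $T_j=0$ for $j\le0$. By dominated convergence, $\sum_p1/t_p\le1$ for a large enough integer $\bar t$. The profile in Theorem 2 is then $T_\ell/2+O(\ell)$, which is at most $T_\ell$ for all large $\ell$. $\blacksquare$
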